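# CAPPED SCORES FOR A SHORT PROOF OF STATISTICAL RANK TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a model update, statistical rank transport computes a new conformal threshold by rescoring one block of the calibration cache. Its main theorem says that this threshold dominates the full-recalibration threshold with probability at least $1-\delta_V$ and has coverage at least $1-\alpha-\delta_V$. We give a shorter, self-contained proof with the same algorithm, assumptions, and constants. When each updated score is capped at the top of its transported interval, the returned threshold dominates a fixed order statistic of the capped scores on every sample. A coupling with uniform variables then bounds the number of scores that the cap changed, with or without ties. The argument also strengthens the coverage guarantee. For the original MMLU design, the marginal bound rises from $89.75\%$ to $90.85\%$.

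## 1 INTRODUCTION

A split-conformal threshold is an order statistic of calibration scores, and its guarantee belongs to the predictor that produced them (Vovk et al., 2022). Fine-tuning, quantization, and pruning all produce a different predictor. Recomputing the order statistic directly costs one model evaluation per calibration example.

Anonymous (2026) reduces this cost by statistical rank transport. The method places an interval around a prediction of each updated score and rescores only the examples whose intervals lie near the target quantile. Theorem 3 of that paper shows that the result is conservative even though some intervals fail. The proof passes through a tail bound for a random exceedance probability, a stochastic-order comparison of binomial mixtures, a contaminated-rank bracket, and a further contamination count for the rescored block.

We instead compare the algorithm with scores that never exceed their intervals. Let $b_i$ be an updated score and let $w_i$ be the smaller of $b_i$ and its upper interval endpoint. If $k$ is the conformal rank, $m$ the allowance for failed intervals, and $\widetilde q$ the returned threshold, the argument is

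$$
b_{(k)}\ \le\ w_{(k+m)}\ \le\ \widetilde q. \tag{1}
$$

The right inequality holds on every sample. The left one holds whenever at most $m$ scores were capped, and it does not involve the block.

This note has two results. First, Equation (1) and a short coupling prove the refresh theorem at full strength, including atoms and infinite endpoints. Second, the capped scores are themselves conformal scores, which gives a coverage bound that is never weaker than the original one.

## 2 Related work and problem setup

The closest work is Anonymous (2026), which contains the only earlier proof known to us. The algorithm and theorem are due to that paper, as is the step of adding the indices below the block to those selected inside it. Our change is to make that count on capped scores, where it needs no contamination correction.

The law of the number of future observations above a sample order statistic is classical (Wilks, 1942; Gumbel & von Schelling, 1950). Marques F. (2023) derives its beta-binomial form for exchangeable conformal scores without ties, by induction on the batch size. The quantile transform is a standard way to extend order-statistic bounds to discontinuous laws (Scheffé & Tukey, 1945). Proposition 1 applies that device, and we claim no novelty for it.

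Recovering an order statistic from interval information is studied by Feder et al. (2000) and, for conformal thresholds, by Yu et al. (2026). Their intervals always contain the true values. Zargarbashi et al. (2024) construct conservative thresholds when a bounded number of calibration examples are corrupted. Here the number of failures is random, and capping postpones them to a single step.

Candès et al. (2023) apply conformal prediction to truncated outcomes in survival analysis. Our truncation appears only in the proof and is never computed. Yan et al. (2024) pay for a probabilistic score bound with a higher conformal level and a union bound. Corollary 4 follows the same pattern, using the extra ranks that the refresh rule already spends.

Fix real-valued reference and updated score functions $S_0,S_1$, independently of all data below, and fix $\alpha,\delta_V\in(0,1)$. A transport sample $\mathcal D_T$, a residual sample $\mathcal D_R$, a calibration sample $\mathcal D_C=\{(X_i,Y_i)\}_{i=1}^n$, and a test point $(X,Y)$ consist of independent draws from one population. The three samples have sizes $r_T$, $r_E\ge1$, and $n\ge1$. Write $x_{(j)}$ for the $j$th smallest entry of a finite list, with value $-\infty$ if $j\le0$ and $+\infty$ if $j$ exceeds its length. Set

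$$
b_i=S_1(X_i,Y_i),\qquad k=\lceil(n+1)(1-\alpha)\rceil,\qquad C_{\rm full}(x)=\{y:S_1(x,y)\le b_{(k)}\}.
$$

We use the usual conformal rank bound. If $s_1,\dots,s_{N+1}$ are exchangeable and $s_{(j)}$ is computed from the first $N$ of them, then

$$
\mathbb P\{s_{N+1}>s_{(j)}\}\le1-\frac{j}{N+1},\qquad 1\le j\le N+1. \tag{2}
$$

Indeed, the event says that $s_{N+1}$ strictly exceeds at least $j$ other entries. At most $N+1-j$ entries have this property, and all entries have it with equal probability.

## 3 Statistical refresh through capped scores

### 3.1 Residual radius and violation count

Fit a nondecreasing real-valued map $h$ on $\mathcal D_T$. The residual of an example $(x,y)$ is $|S_1(x,y)-h(S_0(x,y))|$, and $\varepsilon$ is the largest residual in $\mathcal D_R$. On the calibration sample, define

$$
z_i=h(S_0(X_i,Y_i)),\qquad V=\#\{i:|b_i-z_i|>\varepsilon\}.
$$

By definition, $\mathrm{BetaBin}(n,1,r_E)$ is the law of a $\mathrm{Bin}(n,T)$ count with $T\sim\mathrm{Beta}(1,r_E)$, that is, with $\mathbb P(T>p)=(1-p)^{r_E}$ on $[0,1]$. The allowance is the integer

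$$
m=\min\big\{u\in\{0,\dots,n\}:\mathbb P\{\mathrm{BetaBin}(n,1,r_E)>u\}\le\delta_V\big\}. \tag{3}
$$

**Proposition 1** (Violation count)**.** *For every residual distribution, $\mathbb P\{V>m\mid h\}\le\delta_V$.*

All proofs are in Appendix A.

### 3.2 The refresh rule and its capped comparison

The rule of Anonymous (2026) forms

$$
L=z_{(k-m)}-\varepsilon,\qquad U=z_{(k+m)}+\varepsilon,
$$

$$
B=\{i:z_i+\varepsilon\ge L,\ z_i-\varepsilon\le U\},\qquad d=\#\{i:z_i+\varepsilon<L\},\qquad r=k+m-d.
$$

Every index counted by $d$ has $z_i<z_{(k)}$, so $d<k$ and $r\ge1$. The rule evaluates $(b_i)_{i\in B}$, takes the $r$th smallest value $t$, and returns

$$
\widetilde q=\min\{U,\max\{L,t\}\},\qquad C_{\rm stat}(x)=\{y:S_1(x,y)\le\widetilde q\}. \tag{4}
$$

When $r>|B|$, our convention gives $t=+\infty$ and $\widetilde q=U$, as the original rule prescribes. For the analysis, define the capped scores

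$$
w_i=\min\{b_i,\ z_i+\varepsilon\}. \tag{5}
$$

**Proposition 2** (Capped-score comparison)**.** *On every sample, $b_{(k+m-V)}\le w_{(k+m)}\le\widetilde q$.*

**Theorem 3** (Statistical rank-transport refresh; Anonymous, 2026)**.** *Given $h$, with probability at least $1-\delta_V$ over $\mathcal D_R$ and $\mathcal D_C$,*

$$
b_{(k)}\le\widetilde q\qquad\text{and}\qquad C_{\rm full}(x)\subseteq C_{\rm stat}(x)\ \text{ for all }x.
$$

*Moreover, $\mathbb P\{Y\in C_{\rm stat}(X)\}\ge1-\alpha-\delta_V$. Computing $\widetilde q$ takes $r_T+r_E+|B|$ evaluations of $S_1$.*

The original proof accounts for failed intervals once to justify the endpoint $U$ and again to justify the value selected in the block. Both quantities dominate $w_{(k+m)}$ regardless of failures, so one subtraction now suffices and the contaminated bracket (Lemma 8 there) is not needed. On the probabilistic side, one pointwise implication between uniform variables replaces the sublevel-set argument, the monotonicity of binomial tails, and the mixing step (Proposition 1 and Corollary 2 there). The retained-rank bound $\widetilde q\ge b_{(k+m-V)}$, which has its own proof in that paper (Proposition 4), is already part of our Proposition 2.

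### 3.3 A stronger marginal guarantee

Because $w_{(k+m)}\le\widetilde q$ always holds, coverage requires no control of the calibration violations. Only the test point's interval matters.

**Corollary 4** (Coverage from capped scores)**.** *If $k+m>n$, then $C_{\rm stat}$ is the whole label space. Otherwise,*

$$
\mathbb P\{Y\in C_{\rm stat}(X)\}\ \ge\ \frac{k+m}{n+1}-\frac1{r_E+1}\ \ge\ 1-\alpha-\delta_V. \tag{6}
$$

*In particular, coverage is at least $1-\alpha$ whenever $m\ge(n+1)/(r_E+1)$.*

Table 1 evaluates the bound for the three main designs of the original paper. Each one exceeds the nominal level.

| Design | $n$ | $k$ | $m$ | Theorem 3 | Corollary 4 |
|---|---|---|---|---|---|
| ARC | 5,000 | 4,501 | 52 | 89.75% | 90.87% |
| MMLU | 10,000 | 9,001 | 102 | 89.75% | 90.85% |
| ImageNet | 25,000 | 22,501 | 251 | 89.75% | 90.83% |

Table 1: Lower bounds on marginal coverage, rounded down, for $\alpha=0.1$, $r_E=600$, and $\delta_V=0.0025$. The allowances are those reported by Anonymous (2026). The entries are calculations and involve no measurements.

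## 4 Discussion, Limitations, and Conclusion

The refresh threshold is an upper bound on a split-conformal threshold of rank $k+m$ for capped scores. Removing the cap on the calibration sample gives the original theorem, and removing it at the test point gives Corollary 4. Neither argument uses monotonicity of $h$, whose role is to make the block contiguous in the cache. The analysis still assumes a fixed update and independent samples from one population. An implementation may fall back to full recalibration when the block is large. This preserves the containment and coverage claims of Theorem 3, since the fallback returns $b_{(k)}$ itself. Corollary 4 concerns the threshold in Equation (4) and is not claimed under that fallback.

## AI use statement

An AI model produced the arguments and text of this note. The proofs have not been formally verified.

## Reproducibility statement

Appendix A proves every numbered result without using any lemma of the original paper. Table 1 follows by substitution into Equation (6).

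## A PROOFS FOR CAPPED-SCORE REFRESH

### A.1 The refresh theorem

*Proof of Proposition 1.* Given $h$, the residuals in $\mathcal D_C$ and $\mathcal D_R$ are iid with some CDF $G$. We may therefore realize them as $g(\xi_1),\dots,g(\xi_n)$ and $g(\xi'_1),\dots,g(\xi'_{r_E})$, where the arguments are independent uniforms on $(0,1)$ and $g(u)=\inf\{x:G(x)\ge1-u\}$ is nonincreasing. Then $\varepsilon=g(T)$ for $T=\min_j\xi'_j\sim\mathrm{Beta}(1,r_E)$. Since $g(\xi_i)>g(T)$ forces $\xi_i<T$,

$$
V\ \le\ W:=\#\{i:\xi_i<T\}.
$$

Given $T$, the count $W$ is $\mathrm{Bin}(n,T)$. Hence $W\sim\mathrm{BetaBin}(n,1,r_E)$, and Equation (3) applies. □

*Proof of Proposition 2.* If $k+m>n$, then $r>n-d\ge|B|$, so $U$, $t$, $\widetilde q$, and $w_{(k+m)}$ all equal $+\infty$. Assume $k+m\le n$.

Among the $k+m$ smallest capped scores, all but at most $V$ satisfy $w_i=b_i$. Thus $b_{(k+m-V)}\le w_{(k+m)}$.

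Since $w_i\le z_i+\varepsilon$ for all $i$, we have $w_{(k+m)}\le U$. We also have $w_{(k+m)}\le\max\{L,t\}$. This is trivial for $t=+\infty$. Otherwise $d$ indices outside $B$ have $w_i\le z_i+\varepsilon<L$, another $r$ inside $B$ have $w_i\le b_i\le t$, and $d+r=k+m$. The smaller of the two upper bounds is $\widetilde q$. □

*Proof of Theorem 3.* When $V\le m$, Proposition 2 gives $b_{(k)}\le\widetilde q$ and hence the inclusion of prediction sets. By Proposition 1, this event has probability at least $1-\delta_V$ given $h$. With Equation (2),

$$
\mathbb P\{Y\notin C_{\rm stat}(X)\}\le\mathbb P\{S_1(X,Y)>b_{(k)}\}+\mathbb P\{V>m\}\le\alpha+\delta_V.
$$

The rule evaluates $S_1$ on $\mathcal D_T$ to fit $h$, on $\mathcal D_R$ to find $\varepsilon$, and on $B$ to find $t$. Everything else uses cached reference scores. □

### A.2 The stronger coverage bound

*Proof of Corollary 4.* If $k+m>n$, Proposition 2 gives $\widetilde q=+\infty$. Otherwise define $b_{n+1},z_{n+1},w_{n+1}$ for the test point by the same formulas, keeping order statistics over the first $n$ indices. By Proposition 2, a miss $b_{n+1}>\widetilde q$ implies

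$$
w_{n+1}>w_{(k+m)}\qquad\text{or}\qquad|b_{n+1}-z_{n+1}|>\varepsilon.
$$

Given $h$ and $\mathcal D_R$, the variables $w_1,\dots,w_{n+1}$ are iid, so Equation (2) bounds the probability of the first event by $1-(k+m)/(n+1)$. Given $h$, the test residual and the residuals in $\mathcal D_R$ are iid, so Equation (2) with $j=N=r_E$ bounds that of the second by $1/(r_E+1)$. This proves the first inequality in Equation (6).

For the second inequality, take $W$ from the proof of Proposition 1. It has mean $n/(r_E+1)$. It is positive exactly when the smallest of all $n+r_E$ uniforms is some $\xi_i$, which has probability $n/(n+r_E)$. Taking expectations in $W\le m\mathbf 1\{W\ge1\}+n\mathbf 1\{W>m\}$ and dividing by $n$ gives

$$
\frac1{r_E+1}\le\frac m{n+r_E}+\delta_V\le\frac m{n+1}+\delta_V.
$$

The second inequality and the final assertion now follow from $k/(n+1)\ge1-\alpha$. □
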